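# Range-Efficient Counting of Subcubes in Less Than $1/\epsilon^2$ Time per Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating $F_0$, the number of distinct elements, when each item of a stream is a subcube of $\{0,1\}^n$. Offline, this is the problem of counting the solutions of a DNF formula. Since the work of Karp, Luby and Madras, the best known bound for relative error $\epsilon$ has been of order $1/\epsilon^2$ operations per item, and this is optimal when the items are accessed as black boxes. We show that it is not optimal for subcubes. For $m$ subcubes, each fixing at most $w$ coordinates, we give two randomized one-pass algorithms. Up to factors polynomial in $w$ and $\log(nm/\epsilon)$, their total times are as follows.

1. The first takes time $m\epsilon^{-1.27}+m^{0.56}\epsilon^{-2}$, in space $n+\epsilon^{-2}$.
2. The second takes time $m\epsilon^{-\gamma}+\epsilon^{-O(\log(2/\gamma))}$ for any $0<\gamma\le1$, in larger space. In particular, time $m+\epsilon^{-O(\log\log(1/\epsilon))}$ suffices.

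Thus on sufficiently long streams the amortized time per subcube is polylogarithmic in $1/\epsilon$, as Pavan and Tirthapura showed for intervals. Both algorithms rest on a sharp inequality on the overlaps in a sequence of subcubes.

**Key words.** data streams, range efficiency, distinct elements, DNF counting, sampling

## 1. Introduction

Many data streams consist of short descriptions of large sets. An algorithm for such a stream is *range-efficient* if it handles each set without listing its members [BYKS02]. The basic aggregate is $F_0$, the size of the union of the sets.

Pavan and Tirthapura [PT07] solved this problem for intervals of integers, and they singled out the processing time per item as the resource that was not understood. Their sample holds about $1/\epsilon^2$ entries, yet their amortized time per interval grows only as $\log(1/\epsilon)$. Accuracy costs them space, but almost no time per item.

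Nothing similar has been known in high dimension. The simplest high-dimensional range is a *subcube*: the set of strings in $\{0,1\}^n$ that match a pattern such as $1{*}{*}0{*}1$. A packet filter with wildcards is a subcube. So is a product of any number of address prefixes, and so is a term of a DNF formula. The general algorithms for this case spend order $1/\epsilon^2$ operations on each item. This holds even offline, where the best known bound for DNF counting comes from the 1989 algorithm of Karp, Luby and Madras [KLM89]; see the discussion in [BBCW26]. Moreover, $\Omega(m/\epsilon^2)$ queries are necessary for $m$ sets if one can only ask for their sizes, sample from them and test membership [BLN+25].

In this paper we remove the factor $1/\epsilon^2$ from the cost of a subcube.

DEFINITION 1. *A random variable $X$ is an $(\epsilon,\delta)$-estimator of $Y$ if $|X-Y|\le\epsilon Y$ with probability at least $1-\delta$.*

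### 1.1. Our results

A *term* $T$ is given by a set $\mathrm{lit}(T)$ of literals "$x_v=a$" on distinct variables. Its *width* is $|\mathrm{lit}(T)|$. We identify $T$ with the subcube of strings that satisfy it.

The input is a stream of terms $T_1,\dots,T_m$ of width at most $w$, fixed independently of the algorithm's random choices. The numbers $n$, $m$, $w$ and $0<\epsilon\le1/4$ are known in advance. The goal is to estimate $F_0=|T_1\cup\dots\cup T_m|$.

Logarithms are to base 2. **The notation $\tilde O$ hides a fixed polynomial in $w$ and $\log(nm/\epsilon)$.** Note that $w\le n$, and that $n$ is the logarithm of the size of the universe.

THEOREM 1. *There is a one-pass $(\epsilon,1/3)$-estimator of $F_0$ that uses $\tilde O(n+\epsilon^{-2})$ bits of workspace and total time*
$$\tilde O\big(m\,\epsilon^{-\log_34}+m^{0.56}\epsilon^{-2}\big),\qquad \log_34=1.261\ldots$$

THEOREM 2. *For every $0<\gamma\le1$ there is a one-pass $(\epsilon,1/3)$-estimator of $F_0$ with total time*
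$$\tilde O\big(m\,\epsilon^{-\gamma}+\epsilon^{-O(\log(2/\gamma))}\big)$$
*and workspace $\tilde O(n\epsilon^{-\gamma}+\epsilon^{-O(\log(2/\gamma))})$. The hidden constants do not depend on $\gamma$. In particular, $\gamma=1/\log(1/\epsilon)$ gives total time*
$$\tilde O\big(m+\epsilon^{-O(\log\log(1/\epsilon))}\big).$$

The median of $O(\log(1/\delta))$ independent copies is an $(\epsilon,\delta)$-estimator.

Up to the hidden factors, Theorem 1 improves on $m/\epsilon^2$ by a factor of at least $\min\{\epsilon^{-0.73},m^{0.44}\}$, whatever the relation between $m$ and $\epsilon$. Theorem 2 is stronger on long streams.

Both results use the following inequality. It limits the number of large subcubes that can each add a small amount to a union.

THEOREM 3. *Let $p\ge1$, and define $q\in(0,1]$ by $2^{-p}+2^{-q}=1$. Let $T_1,\dots,T_m$ be subcubes of $\{0,1\}^n$, and let $\eta_i$ be the fraction of $T_i$ that lies outside $T_1\cup\dots\cup T_{i-1}$. Then*
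$$\sum_{i=1}^m|T_i|^p\,\eta_i^{\,q}\ \le\ |T_1\cup\dots\cup T_m|^p .$$
*For no $p$ can $q$ be replaced by a smaller exponent.*

### 1.2. Applications

**DNF counting.** Theorems 1 and 2 are approximation schemes for DNF counting. Offline, $w$ may be replaced by the width of the narrowest term. If additive error $\epsilon$ in the fraction of satisfying assignments is enough, the hidden factors are polylogarithmic for every formula.

**Dominance norms and distributed streams.** The algorithms extend to the max-dominance norm of a stream of weighted wildcard rules, and to a stream divided among several parties.

Details appear in section 6.

### 1.3. Related work

Karp and Luby [KL83] gave the first approximation scheme for DNF counting, and [KLM89] reduced its cost to $O(m/\epsilon^2)$ basic operations on terms. Algorithms based on affine hashing were given by Meel, Shrotri and Vardi [MSV17] and, for streams, by Pavan et al. [PVBM21]. Streaming algorithms for black-box sets appear in [MVC21, NVG+24, BBCW26]. All of these have a factor $1/\epsilon^2$ in the time per item.

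For boxes in $\mathbb R^d$, Bringmann et al. [BLN+25] obtain offline time $(m+\epsilon^{-2})\log^{O(d)}m$, which is exponential in the dimension. To our knowledge, Theorems 1 and 2 are the first polynomial improvements on the cost $1/\epsilon^2$ per term in unbounded dimension. Because of the hidden factors, they improve on [KLM89] only when $m$ and $1/\epsilon$ exceed a fixed polynomial in $w$ and the logarithms.

The closest relatives of Theorem 3 are the DNF compression theorems of Gopalan, Meka and Reingold [GMR13], Lovett and Zhang [LZ19], and Lovett, Wu and Zhang [LWZ20]. They show that a narrow formula is close to one with few terms. The last two study, as we do, the probability that a given term is the first to be satisfied. Theorem 3 is sharp, and it is relative to the size of the union, so it also applies to wide terms. Its proof is an induction on the dimension, in the spirit of Kane and Tao [KT17].

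We use several other known ideas. The adaptive sampling level is from [GT01, PT07]. Our estimator is of Horvitz–Thompson type, and one of the two sampling rules in section 4 is Neyman's allocation. Section 5 hashes variables into buckets, as in color coding [AYZ95]. Lemma 7 is a version for very small sets of a sampling lemma of Amireddy et al. [ABP+24].

**Organization of this paper.** Section 2 describes the sampling framework. Section 3 proves Theorem 3. Sections 4 and 5 prove Theorems 1 and 2. Section 6 gives the applications.

## 2. A high level overview

Let $\mu$ be the uniform measure on $\{0,1\}^n$. Write
$$U_i=T_1\cup\dots\cup T_i,\qquad f_i=\mu(U_i),\qquad f=f_m .$$
We estimate $f=F_0/2^n$. Let $u_i$ be the width of $T_i$, and let $\tau_i=\mu(T_i)=2^{-u_i}$.

Take a random sample of the cube, dense enough that about $1/\epsilon^2$ sample points fall in the union. Range sampling lists the sample points in a term in time proportional to their number, so small terms are cheap. The difficulty comes from a long run of large terms. Each contains much of the sample, and each may cover a few new points.

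The first algorithm samples a large term sparsely if a short pilot test suggests that little of it is new. The second discards most large terms without sampling them. In both cases Theorem 3 bounds the resulting error.

### 2.1. Hash functions and range sampling

Fix $t=w+O(\log(1/\epsilon))$, large enough for all the levels used below. Identify $\{0,1\}^t$ with the integers in $[0,2^t)$, which we call *indices*.

A *hash function* is a map $h(z)=\Gamma z+b$ over $GF(2)$, where $\Gamma$ is a random $n\times t$ Toeplitz matrix and $b\in\{0,1\}^n$ is uniform. It is described by $O(n+t)$ bits. It is standard that the points $h(z)$ are uniform and pairwise independent. We generate all random bits on first use and keep them in dictionaries, so there is no initialization cost.

For a term $T$ and a *level* $\ell\le t$, let
$$\mathrm{Hits}_h(T,\ell)=\{z<2^\ell: h(z)\in T\}.$$

LEMMA 1. *The set $\mathrm{Hits}_h(T,\ell)$ can be listed in time $\tilde O(1+|\mathrm{Hits}_h(T,\ell)|)$. Its least element, if there is one, can be found in time $\tilde O(1)$.*

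*Proof.* It is the solution set of at most $w$ linear equations in $\ell$ unknowns. Apply Gaussian elimination. ∎

For a set $A$, the number of indices $z<N$ with $h(z)\in A$ has mean $N\mu(A)$ and variance at most $N\mu(A)$. By Chebyshev's inequality, it is zero with probability at most $1/(N\mu(A))$.

LEMMA 2. *In time $\tilde O(1)$ per term and space $\tilde O(n)$, one can maintain numbers $G_1\le\dots\le G_m$ such that, with probability at least $0.99$,*
$$f_i/72\le G_i\le f_i\quad\text{for all }i.$$

*Proof.* Using Lemma 1, maintain the least index $Z$ with $h(Z)\in U_i$. Put $Z=2^t$ if there is none. A union bound gives $\Pr[Z+1<1/(8f_i)]\le1/8$. Since $\lceil8/f_i\rceil\le2^{w+3}\le2^t$, we also have $\Pr[Z\ge\lceil8/f_i\rceil]\le1/8$.

So $1/(8(Z+1))$ lies in $[f_i/72,f_i]$ with probability at least $3/4$, and it never decreases. Let $G_i$ be the median of $O(\log(2m))$ independent copies. ∎

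From now on we condition on an outcome for which Lemma 2 succeeds, and we treat the $G_i$ as fixed. All other random choices are independent of them. Put
$$K=\lceil400/\epsilon^2\rceil,\qquad \ell_i=\lceil\log(K/G_i)\rceil .$$
The *current level* $\ell_i$ never increases, it takes at most $w+8$ values, and
$$K/f_i\ \le\ 2^{\ell_i}\ \le\ 2K/G_i\ \le\ 144K/f_i. \tag{1}$$

We prove bounds on expected time and expected peak space. Stopping an algorithm when it exceeds twenty times either bound adds at most $0.1$ to its failure probability.

### 2.2. A sample in which every term has its own level

Both algorithms keep a dictionary $D$ of labeled indices, based on one hash function $h$.

To *record $T_i$ at level* $k_i\le\ell_i$, insert each $z\in\mathrm{Hits}_h(T_i,k_i)$ into $D$ with label $k_i$. If $z$ is already present, keep the larger label. Whenever the current level drops, delete the indices $z\ge2^{\ell_i}$; these deletions are charged to the insertions.

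At the end, lower every label that exceeds $\ell_m$ to $\ell_m$, and return
$$X=\sum_{z\in D}2^{-\mathrm{label}(z)}$$
as the estimate of $f$.

Let $W$ be the union of the recorded terms. For $x\in W$, define
$$\lambda(x)=\min\big\{\ell_m,\ \max\{k_i: T_i\text{ is recorded and }x\in T_i\}\big\}.$$

LEMMA 3. *Suppose the recorded terms and their levels are chosen independently of $h$. Conditioned on these choices,*
$$E[X]=\mu(W),\qquad \mathrm{Var}[X]\le V:=2^{-n}\sum_{x\in W}2^{-\lambda(x)} .$$

*Proof.* If any term inserts $z$, then so does a term of highest level among the recorded terms that contain $h(z)$. Hence $z$ is in the final dictionary exactly when $h(z)\in W$ and $z<2^{\lambda(h(z))}$, and its label is then $\lambda(h(z))$.

The contribution of $z$ to $X$ is therefore a function of $h(z)$, so the contributions are pairwise independent. Their first moments sum to $2^{-n}\sum_{x\in W}2^{\lambda(x)}2^{-\lambda(x)}=\mu(W)$. Their second moments sum to $V$. ∎

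## 3. The overlap inequality

### 3.1. Intuition

For $p=1$, Theorem 3 says only that the new parts of the terms add up to the union. For $p>1$ it fails for arbitrary sets: take one large set, and then many copies of it, each with one extra point. A subcube cannot protrude in this way, because it has the same cross-section on both sides of each free coordinate.

The following sequence is extremal. List all $2^n$ terms whose literals have the form $x_v=1$, in order of decreasing width. Each term covers exactly one new point, so the left side of the inequality is
$$\sum_j\binom nj2^{p(n-j)}2^{-q(n-j)}=(1+2^{p-q})^n .$$
For the stated $q$ this equals $2^{pn}$, and for any smaller exponent it is larger. This proves the last assertion of Theorem 3.

### 3.2. Formal proof

Let $\theta=2^p-1$. By the definition of $q$, we also have $\theta=2^{p-q}$.

LEMMA 4. *If $a\ge b\ge0$, then $2^p\big(\frac{a+b}2\big)^q\le a^q+b^q+(2^p-2)a^q$.*

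*Proof.* The claim is that $\theta(a+b)^q\le\theta a^q+b^q$. Assume $a>0$ and put $y=(b/a)^q\in[0,1]$. The function $\phi(y)=(1+y^{1/q})^q$ is the $\ell_{1/q}$ norm of the vector $(1,y)$, so it is convex. We have $\phi(0)=1$ and $\phi(1)=2^q=1+1/\theta$. Hence $\phi(y)\le1+y/\theta$, which is the claim. ∎

*Proof of Theorem 3.* We use induction on $n$. The inequality is trivial for an empty sequence. For $n=0$ only the first term contributes, and both sides equal 1.

Let $n\ge1$. We form three sequences of subcubes of $\{0,1\}^{n-1}$, each in the original order.

- For $e=0,1$, the sequence $\mathcal L_e$ consists of the nonempty slices $T_i\cap\{x_n=e\}$. Let $N_e$ be the size of its union.
- The sequence $\mathcal L_*$ consists of the slices of those terms that do not mention $x_n$. It is a subsequence of both $\mathcal L_0$ and $\mathcal L_1$, so its union has size at most $\min\{N_0,N_1\}$.

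Let $\Sigma$ be the left side of the inequality, and let $\Sigma_0,\Sigma_1,\Sigma_*$ be the corresponding sums for the three sequences.

A term with the literal $x_n=e$ contributes the same amount to $\Sigma$ and to $\Sigma_e$.

Now take a term that does not mention $x_n$, and let its slices have size $\sigma$. Let $a\ge b$ be its new fractions in $\mathcal L_0$ and $\mathcal L_1$, in either order. It contributes $(2\sigma)^p((a+b)/2)^q$ to $\Sigma$ and $\sigma^p(a^q+b^q)$ to $\Sigma_0+\Sigma_1$. Removing earlier subcubes cannot lower a new fraction, so it contributes at least $\sigma^pa^q$ to $\Sigma_*$.

By Lemma 4 and the induction hypothesis,
$$\Sigma\le\Sigma_0+\Sigma_1+(2^p-2)\Sigma_*\le N_0^p+N_1^p+(2^p-2)\min\{N_0,N_1\}^p .$$
Say $N_0\ge N_1$. The function $x\mapsto(x+N_1)^p-x^p$ is nondecreasing, and at $x=N_1$ it equals $(2^p-1)N_1^p$. So the right side is at most $(N_0+N_1)^p$, and $N_0+N_1$ is the size of the union. ∎

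### 3.3. Consequences for terms of equal width

The algorithms compare a term only with earlier terms of the same width. **From here on, $A_i$ is the part of $T_i$ not covered by earlier terms of width $u_i$, and $\eta_i=\mu(A_i)/\tau_i$.** Every point of $U_m$ lies in at least one $A_i$. Put
$$c=\log(4/3)=0.415\ldots,\qquad M=m^{0.28},\qquad \Lambda=\log m+3 .$$

LEMMA 5. *For every $j\le m$,*
$$\sum_{i\le j}\tau_i^2\eta_i^{\,c}\le\Lambda f_j^2\qquad\text{and}\qquad\sum_{i\le j}\tau_i\sqrt{\eta_i}\le\Lambda Mf_j .$$

*Proof.* Let $g_u$ be the measure of the union of the terms of width $u$ among $T_1,\dots,T_j$. Then $g_u\le\min\{f_j,m2^{-u}\}$. The least width $u_0$ that occurs satisfies $2^{-u_0}\le f_j$. Use the bound $f_j$ for the first $\lceil\log m\rceil$ widths starting at $u_0$, and the bound $m2^{-u}$ for the rest. This gives $\sum_ug_u\le\Lambda f_j$.

Now sum over the terms of one width $u$. Theorem 3 with $p=2$ and $q=c$ gives
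$$\sum\tau_i^2\eta_i^{\,c}\le g_u^2\le f_jg_u .$$
Next take $p=2\log\frac{1+\sqrt5}2=1.3884\ldots$, for which $q=p/2$ and $1-1/p<0.28$. By Hölder's inequality and Theorem 3,
$$\sum\tau_i\sqrt{\eta_i}\le m^{1-1/p}\Big(\sum\tau_i^p\eta_i^{p/2}\Big)^{1/p}\le Mg_u .$$
Summing both bounds over $u$ proves the lemma. ∎

## 4. An algorithm with small workspace

### 4.1. Algorithm description

Let $B$ be the least power of two with $B\ge\epsilon^{-\log_34}$. Since $2-c=\log3$, we have
$$\epsilon^{-2}B^{c-1}\le B. \tag{2}$$
Let $K'=12\Lambda K$. The algorithm uses a second, independent hash function $h'$. For each width $u$ it keeps a *pilot set* $P_u$ of indices, which is initially empty.

In this section, $T_i$ is *small* if $\tau_i\le BG_i/K$, and *large* otherwise.

> **When $T_i$ arrives:**
>
> 1. Update $G_i$ and $\ell_i$. Erase every $P_u$ with $2^{-u}\le BG_i/K$.
> 2. If $T_i$ is small, record it at level $\ell_i$.
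> 3. If $T_i$ is large:
>    - (a) Add $\mathrm{Hits}_{h'}(T_i,u_i+\log B)$ to $P_{u_i}$. Let $Y_i$ be the number of these indices that were not already there.
>    - (b) Put $\hat\eta_i=(Y_i+1)/B$ and
>    $$s_i=K'\min\Big\{\hat\eta_i^{\,1-c},\ \frac{M\tau_i}{G_i}\sqrt{\hat\eta_i}\Big\}.$$
>    - (c) Record $T_i$ at level $k_i=\min\{\ell_i,\ u_i+\lceil\log\max\{1,s_i\}\rceil\}$.
>
> **At the end:** return $2^nX$.

FIG. 1. *The algorithm of Theorem 1. A large term receives about $s_i$ sample points, unless the current level gives it fewer.*

### 4.2. Proof of correctness

LEMMA 6. *Let $T_i$ be large and let $0<\alpha\le1$. Then $E[\hat\eta_i^{\,\alpha}]\le(\eta_i+1/B)^\alpha$. If $\eta_i>0$, then $E[\hat\eta_i^{\,-\alpha}]\le6\eta_i^{-\alpha}$.*

*Proof.* Since $G_i$ is nondecreasing, all earlier terms of width $u_i$ were large, and $P_{u_i}$ has not been erased. So $Y_i$ counts the indices $z<B/\tau_i$ with $h'(z)\in A_i$. It has mean $y=B\eta_i$ and variance at most $y$.

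Thus $E[\hat\eta_i]=\eta_i+1/B$. If $y>0$, then
$$E\Big[\frac1{Y_i+1}\Big]\le\Pr[Y_i\le y/2]+\frac2y\le\frac6y ,$$
so $E[1/\hat\eta_i]\le6/\eta_i$. Both claims follow from Jensen's inequality. ∎

Every term is recorded, at a level that does not depend on $h$. By Lemma 3, $E[X\mid h']=f$, and therefore $\mathrm{Var}[X]\le E[V]$.

Let $x\in A_i$. If $T_i$ is recorded at level $\ell_i$, then $\lambda(x)=\ell_m$. Otherwise $T_i$ is large and $2^{-k_i}\le\tau_i/s_i$, so $2^{-\lambda(x)}\le2^{-\ell_m}+\tau_i/s_i$. By (1),
$$V\le\frac{f^2}K+\sum_{i\text{ large}}\frac{\eta_i\tau_i^2}{s_i}
\le\frac{f^2}K+\frac1{K'}\sum_{i\text{ large}}\Big(\frac{\eta_i\tau_i^2}{\hat\eta_i^{\,1-c}}+\frac{f\,\eta_i\tau_i}{M\sqrt{\hat\eta_i}}\Big).$$
Terms with $\eta_i=0$ contribute nothing. Lemmas 6 and 5 now give
$$E[V]\le\frac{f^2}K+\frac6{K'}\Big(\sum_i\tau_i^2\eta_i^{\,c}+\frac fM\sum_i\tau_i\sqrt{\eta_i}\Big)
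\le\frac{f^2}K+\frac{12\Lambda f^2}{K'}=\frac{2f^2}K. \tag{3}$$
By Chebyshev's inequality, $\Pr[|X-f|>\epsilon f]\le1/200$.

### 4.3. Time and space complexity

By Lemma 1, it is enough to bound the expected number of indices listed.

A small term lists $2^{\ell_i}\tau_i\le2B$ indices in expectation. A large term lists $B$ in step 3(a), and at most $2+2E[s_i]$ in step 3(c). We bound $E[s_i]$ using Lemma 6.

*First case: $\eta_i\le1/B$.* The first expression in the minimum, together with (2), gives
$$E[s_i]\le K'(2/B)^{1-c}=\tilde O(B).$$

*Second case: $\eta_i>1/B$.* The second expression gives
$$E[s_i]\le K'M\tau_i\sqrt{2\eta_i}/G_i .$$
Divide the stream into at most $w+1$ periods, in each of which $f_i$ varies by a factor of at most 2. If a period ends at time $j$, then $G_i\ge f_j/144$ throughout it. By Lemma 5, the sum of $\tau_i\sqrt{\eta_i}/G_i$ over the period is at most $144\Lambda M$. So all the terms in this case together contribute $\tilde O(KM^2)$.

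The expected total time is therefore $\tilde O(mB+KM^2)$, which is the bound in Theorem 1.

At time $i$, the dictionary $D$ is contained in $\{z<2^{\ell_i}:h(z)\in U_i\}$. Each surviving pilot set is contained in the corresponding set for $h'$, because $B2^u<K/G_i\le2^{\ell_i}$. While the current level is constant, these two sets only grow. At the last time with that level, each has expected size at most $144K$, by (1). There are at most $w+8$ levels and $w+1$ pilot sets. So the expected peak space is $\tilde O(K)$ bits, plus $\tilde O(n)$ bits for the hash functions.

The total failure probability is at most $0.01+0.005+0.1<1/3$. This proves Theorem 1. ∎

## 5. An algorithm for long streams

The pilot test of section 4 lists many points in each large term. We now replace it by a test that examines only the literals of the term.

### 5.1. Random projections

A *projection onto $L$ buckets* consists of a uniformly random function $g:\{1,\dots,n\}\to\{1,\dots,L\}$ and an independent uniform $b\in\{0,1\}^n$. It defines a map $\pi:\{0,1\}^L\to\{0,1\}^n$ by
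$$\pi(y)_v=y_{g(v)}\oplus b_v .$$
The *signature* of a set $P$ of literals is
$$\{(g(v),\,a\oplus b_v):\text{ the literal }x_v=a\text{ is in }P\}.$$
The point $\pi(y)$ satisfies $P$ exactly when $y_j=e$ for every pair $(j,e)$ in the signature. So two sets of literals with the same signature are satisfied by the same points of the image of $\pi$.

We use the small-set expansion theorem, a consequence of hypercontractivity [OD14, section 9.5]. Let $x$ be uniform, and obtain $x'$ by flipping each bit of $x$ independently with probability $(1-\rho)/2$. If $\mu(A)=\alpha$, then
$$\Pr[x\in A,\ x'\in A]\le\alpha^{2/(1+|\rho|)} .$$
This is usually stated for $0\le\rho\le1$. It extends to negative $\rho$ because the left side equals $\sum_S\rho^{|S|}\widehat{1_A}(S)^2$.

LEMMA 7. *If $\mu(A)=\alpha>0$, then the image of $\pi$ meets $A$ with probability at least $\frac12\exp(-2\ln^2(1/\alpha)/L)$.*

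*Proof.* Let $Z$ be the fraction of $y\in\{0,1\}^L$ with $\pi(y)\in A$. Then $E[Z]=\alpha$.

For fixed $y$ and $y'$, the pair $(\pi(y),\pi(y'))$ is distributed as $(x,x')$ above, with $\rho=\frac1L\sum_j(-1)^{y_j\oplus y'_j}$. For uniform $y$ and $y'$, this $\rho$ is an average of $L$ independent signs, so $E[e^{s|\rho|}]\le2e^{s^2/(2L)}$. Since $2/(1+|\rho|)\ge2-2|\rho|$,
$$E[Z^2]\le\alpha^2E\big[e^{2|\rho|\ln(1/\alpha)}\big]\le2\alpha^2\exp(2\ln^2(1/\alpha)/L).$$
Finally, $\Pr[Z>0]\ge E[Z]^2/E[Z^2]$. ∎

Terms of width $O(\log(1/\epsilon))$ have few possible signatures, and Lemma 7 suggests keeping only the first term with each signature. Wider terms have too many signatures. We therefore split a term into an *anchor*, of which few occur, and a short *remainder*. Only the remainder is projected.

### 5.2. Algorithm description

Let $H=2^J$ be the least power of two with $H\ge72K$. Put
$$r=6J,\qquad L=\Big\lceil\frac{288\ln^2H}{\gamma\ln(1/\epsilon)}\Big\rceil,\qquad R=\lceil4\epsilon^{-\gamma}\ln H\rceil .$$
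The algorithm uses hash functions $h_1,\dots,h_J$ and $R$ projections onto $L$ buckets. These are all independent of one another and of $h$.

In this section, $T_i$ is *small* if $\tau_i\le G_i/K$, and *large* otherwise. Every recorded term is recorded at the current level $\ell_i$.

> **When $T_i$ arrives:**
>
> 1. Update $G_i$ and $\ell_i$. If $T_i$ is small, record it and go to the next term.
> 2. List the triples $(u_i,a,z)$ with $1\le a\le J$ and $z\in\mathrm{Hits}_{h_a}(T_i,u_i+1)$. Make $T_i$ the *owner* of each triple that has no owner yet.
> 3. Let $C$ be the owner of the first triple listed. If there is no triple, or if $|\mathrm{lit}(T_i)\setminus\mathrm{lit}(C)|>r$, record $T_i$ and go to the next term.
> 4. Define the anchor $Q=\mathrm{lit}(T_i)\cap\mathrm{lit}(C)$ and the remainder $P=\mathrm{lit}(T_i)\setminus Q$.
> 5. For $j=1,\dots,R$, insert into a table the key
> $$(u_i,\ Q,\ j,\ \text{signature of }P\text{ under projection }j).$$
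> If any of these keys is new, record $T_i$. Otherwise *discard* it.
>
> **At the end:** return $2^nX$.

FIG. 2. *The algorithm of Theorem 2.*

In the analysis we fix a width $u$ and write $\tau=2^{-u}$. The large terms of width $u$ form an initial segment of the terms of that width. Let $I$ be their set of positions in the stream. If $i\in I$, then $f_i\le72G_i<H\tau$. Apply Theorem 3 with $p=2$, and recall that $c<1/2$. We obtain
$$\mu\Big(\bigcup_{i\in I}T_i\Big)\le H\tau,\qquad\sum_{i\in I}\eta_i\le H,\qquad\sum_{i\in I}\sqrt{\eta_i}\le H^2. \tag{4}$$

### 5.3. Proof of correctness

LEMMA 8. *If $i\in I$ and $\eta_i\ge H^{-6}$, then $T_i$ is discarded with probability at most $H^{-2}$.*

*Proof.* Fix $h_1,\dots,h_J$. This fixes all anchors and remainders. We may assume that $T_i$ reaches step 5, with anchor $Q$ and remainder $P$.

Let $A$ be the set of strings that lie in $A_i$ after their variables in $Q$ are overwritten so as to satisfy $Q$. Then
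$$\mu(A)=2^{|Q|}\mu(A_i)=2^{-|P|}\eta_i\ge2^{-r}H^{-6}=H^{-12}.$$
Every string in $A$ satisfies $P$. No string in $A$ satisfies the remainder of an earlier term of width $u$ with anchor $Q$, since the overwritten string would then lie in that term.

So if the image of projection $j$ meets $A$, the $j$th key of $T_i$ is new. By Lemma 7 and the choice of $L$, this has probability at least $\epsilon^\gamma/2$. The projections are independent, and $(1-\epsilon^\gamma/2)^R\le H^{-2}$. ∎

LEMMA 9. $E[f-\mu(W)]\le4f/H$.

*Proof.* Every point of $U_m\setminus W$ lies in $A_i$ for some discarded term $T_i$. By (4) and Lemma 8, the expected total measure of these sets for width $u$ is at most
$$\tau\sum_{i\in I:\ \eta_i<H^{-6}}\eta_i+\tau H^{-2}\sum_{i\in I}\eta_i
\ \le\ \tau H^{-3}\sum_{i\in I}\sqrt{\eta_i}+\frac\tau H\ \le\ \frac{2\tau}H .$$
The values of $\tau$ that occur are distinct powers of two, each at most $f$. They sum to at most $2f$. ∎

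By Markov's inequality, $f-\mu(W)\le\epsilon f/2$ except with probability less than $0.01$.

We have $\lambda(x)=\ell_m$ for all $x\in W$, so $V\le f^2/K$. By Lemma 3 and Chebyshev's inequality, $|X-\mu(W)|\le\epsilon f/2$ except with probability at most $0.01$.

### 5.4. Time and space complexity

A small term lists at most 2 indices in expectation. A large term lists $2J$ triples in expectation and forms at most $R$ keys. Together these steps cost $\tilde O(m\epsilon^{-\gamma})$.

Recording a large term lists $2^{\ell_i}\tau_i\le144K\le2H$ indices in expectation, and the decision to record is independent of $h$. It remains to count the large terms that are recorded.

LEMMA 10. *A large term is recorded in step 3 with probability at most $(2J+1)/H$.*

*Proof.* Let $i\in I$. Each $h_a$ gives $T_i$ two triples in expectation, so it gives none with probability at most $1/2$. Hence there is no triple with probability at most $2^{-J}=1/H$.

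Call $j\in I$ *far* if $|\mathrm{lit}(T_i)\setminus\mathrm{lit}(T_j)|>r$. In that case $\mu(T_i\cap T_j)\le\tau2^{-r}$. The owner of a triple $(u,a,z)$ is the term $T_j$ of width $u$ with $h_a(z)\in A_j$. By (4),
$$\mu\Big(T_i\cap\bigcup_{j\text{ far}}A_j\Big)\le\tau\sum_{j\in I}\min\{\eta_j,2^{-r}\}\le\tau2^{-r/2}\sum_{j\in I}\sqrt{\eta_j}\le\frac\tau H .$$
There are $2J/\tau$ possible pairs $(a,z)$. So the probability that some triple of $T_i$ has a far owner is at most $2J/H$. ∎

Step 3 therefore costs $\tilde O(1)$ per term in expectation.

LEMMA 11. *The expected number of distinct anchors of terms of width $u$ is at most $2JH^8$.*

*Proof.* By (4), the expected number of owned triples for width $u$ is at most $J\cdot(2/\tau)\cdot H\tau=2JH$. This also bounds the expected number of owners. We show that each owner $C$ gives rise to at most $H^7$ anchors.

Suppose $T_i$ obtains its anchor $Q$ from $C$, and let $S=\mathrm{lit}(C)\setminus Q$. The two terms have the same width, so $|S|\le r$. They also have a common point, so $T_i$ mentions no variable of $S$.

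Hence the points of $T_i$ that falsify every literal of $S$ have measure at least $\tau2^{-r}$. The literals of $C$ that such a point satisfies are exactly those of $Q$. Distinct anchors thus give disjoint subsets of $\bigcup_{i\in I}T_i$, each of measure at least $\tau2^{-r}$. By (4), there are at most $H2^r=H^7$ of them. ∎

A signature is a set of at most $r$ pairs chosen from $2L$. We have $r\le2L$, $r=\Theta(\log(1/\epsilon))$ and $L=O(r/\gamma)$. So the number of possible signatures is at most
$$(2eL/r)^r=\epsilon^{-O(\log(2/\gamma))}.$$
By Lemma 11, the expected number of keys is at most
$$(w+1)\cdot2JH^8\cdot R\cdot(2eL/r)^r=\tilde O\big(\epsilon^{-O(\log(2/\gamma))}\big).$$
Each term recorded in step 5 creates a key. Multiplying by $\tilde O(H)$ gives the second summand of the time bound in Theorem 2.

The workspace holds the keys, the owners, the random bits and $D$. The random bits take space $\tilde O(n\epsilon^{-\gamma})$, and $D$ is bounded as in section 4.3. The total failure probability is at most $0.03+0.1<1/3$. This proves Theorem 2. ∎

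## 6. Applications and extensions

### 6.1. DNF counting

Let $w_0$ be the least width of a term in a DNF formula with $m$ terms. Then $f\ge2^{-w_0}$. The terms wider than $w_0+\log(2m/\epsilon)$ have total measure at most $\epsilon f/2$. Delete them, and run either algorithm with accuracy $\epsilon/2$. After the formula has been read, the bounds of Theorems 1 and 2 hold with $w_0$ in place of $w$.

To estimate $f$ with additive error $\epsilon$, delete instead the terms wider than $\log(2m/\epsilon)$, and return 0 if none remains. The hidden factors are then polynomial in $\log(nm/\epsilon)$ alone.

### 6.2. Dominance norms

Suppose each term $T_i$ carries an integer value $1\le a_i\le2^v$, where $v\ge1$. The max-dominance norm of the stream is
$$\sum_{x\in U_m}\max\{a_i:x\in T_i\}.$$
As in [PT07], this equals the size of $\bigcup_iT_i\times[0,a_i)$. Each interval $[0,a_i)$ is a union of at most $v$ subcubes of $\{0,1\}^v$. So both theorems apply, with at most $mv$ terms of width at most $w+v$.

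### 6.3. Distributed streams

Suppose $k$ parties observe separate streams and share the hash function $h$. Each runs one of the two algorithms with accuracy $\epsilon/\sqrt k$, with the failure probability in Lemma 2 reduced to $0.01/k$. Here the parties do not stop early, so their resource bounds hold in expectation, given that Lemma 2 succeeds.

Each party sends its final dictionary to a referee. The referee keeps the largest label of each index and evaluates $X$.

The proof of Lemma 3 applies with $\lambda$ equal to the maximum of the parties' functions $\lambda$. The resulting $V$ is at most the sum of the parties' values of $V$. Likewise, the discarded measure is at most the sum of their discarded measures. Since now $K\ge400k/\epsilon^2$, inequality (3) and the bounds of section 5.3 show that the referee obtains an $(\epsilon,1/3)$-estimator for the union of the streams.

### 6.4. Remaining questions

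We do not know whether total time $\tilde O(m+\epsilon^{-O(1)})$ is possible, or whether the exponent $\log_34$ is optimal for workspace $\tilde O(n+\epsilon^{-2})$. We prove no lower bound on time. Our proofs use the structure of subcubes, and they do not cover general boxes in high dimension or streams with deletions.
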